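# Rank Ordering Decouples Regression Errors from a One-Dimensional Markov Regressor

Claude

*Autonomous unpublished manuscript*

**Abstract.** After the empirical CDF transform, the noise in a kernel regression estimator is a fixed linear combination of the errors, listed in the rank order of the regressor. In a time series that order depends on the errors. We study the reordered errors when the regressor is a time-homogeneous random recursion on the line with IID innovations.

If the recursion does not expand distances and produces no ties, the law of the reordered errors is at most $n+1$ times the IID law. No stationarity, mixing or density is needed.

Under stability and anti-concentration conditions, the reordered errors agree with an IID sequence after an expected $O(\log^2 n)$ deletions. If they also have an exponential moment, their partial sums are within $O_P(\log n)$ of a Brownian motion. This is the optimal Komlós–Major–Tusnády rate, whereas martingale embedding gives about $n^{1/4}$. The conditions cover contracting autoregressions and a large class of non-contracting Markov regressors.

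Normal and extreme value limits follow for the stochastic part of the estimator, both in the stable case and for random walk regressors with finite step variance.

**Keywords:** kernel regression estimator, empirical CDF, concomitants, strong approximation, unit root, Brouwer degree

## 1 Introduction, Literature Review and Objectives

Suppose that $\xi_1,\xi_2,\ldots$ are IID elements of a standard Borel space, with law $\mu$, and are independent of a real random variable $X_1$. Let

$$X_{t+1}=\Psi(X_t,\xi_t),\qquad Y_t=f(X_t)+e_t,\qquad e_t=g(\xi_t),\tag{1}$$

where $\Psi$ and $g$ are measurable, $Ee_t=0$ and $Ee_t^2=\sigma^2\in(0,\infty)$. The error $e_t$ may influence all later regressors. Nonparametric autoregression is the case $Y_t=X_{t+1}$.

Let $\hat F$ be the empirical CDF of $X_1,\ldots,X_n$. The kernel estimator based on the transformed regressors is

$$\hat f(u)=\frac{\sum_{t=1}^nY_t\,k([u-\hat F(X_t)]/h)}{\sum_{t=1}^nk([u-\hat F(X_t)]/h)},\tag{2}$$

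and $f(x)$ is estimated by $\hat f(\hat F(x))$. Throughout, $k$ is a symmetric, continuously differentiable density that vanishes outside $[-1,1]$.

Write $X_{(1)}<\cdots<X_{(n)}$ for the ordered regressors. Let $\xi_{[i]}$ and $e_{[i]}$ be the innovation and the error with the same time index as $X_{(i)}$. Then

$$\hat f(u)=\bar f(u)+\sum_{i=1}^nw_i(u)e_{[i]},\qquad \bar f(u)=\sum_{i=1}^nw_i(u)f(X_{(i)}),\tag{3}$$

where the weights $w_i(u)\propto k([u-i/n]/h)$ are not random. The term $\bar f(u)$ is a local average of $f$. The noise is determined by $\xi_{[\cdot]}=(\xi_{[1]},\ldots,\xi_{[n]})$, and our objective is to find the law of this sequence.

The motivation comes from Huang (2012) [11]. For IID data and $nh^4\to\infty$, that report shows under smoothness conditions that the empirical and the true CDF lead to the same limit distribution. Its aim was to justify the transform in the conditional independence test of Huang (2010) [10]. Cheng and Huang (2012) [7] had applied this test to transformed *dependent* data, a case that [11] does not cover.

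For IID data, the estimator (2) goes back to Yang (1981) [22] and Stute (1984) [19]. In that setting the reordered responses are independent given the regressors, as shown by Bhattacharya (1974) [2].

In model (1), such independence can fail completely. Take independent random signs $e_t$, and let $X_1=0$ and $X_{t+1}=X_t-4^{-t}e_t$. All later states lie below $X_t$ if $e_t=1$, and above it if $e_t=-1$. Hence

$$(e_{[1]},\ldots,e_{[n]})=(-1,\ldots,-1,1,\ldots,1),\tag{4}$$

and (2) is inconsistent even for $f=0$. This example has the form (1). Possible states at times $t<s$ are at least $\frac23 4^{-t}$ apart, so the step size $4^{-t}$ is a $\frac32$-Lipschitz function of the state. Thus $\Psi$ can be taken $\frac52$-Lipschitz in $x$. The martingale property of the errors is therefore not enough.

For stationary series, Koul and Stute (1999) [15] proved weak convergence of the marked empirical process $\sum_te_t1\{X_t\le x\}$, whose values are the partial sums of the $e_{[i]}$. Neumann and Kreiss (1998) [18] coupled it to a regression with independent errors by Skorokhod embedding. Their error is of order $n^{1/4}$, up to logarithms. The martingale couplings of Cattaneo, Masini and Underwood (2025) [5] also have polynomial errors. These results apply to some models that ours do not. The rate $\log n$ of Komlós, Major and Tusnády (1976) [14] was obtained for Markov chains by Merlevède and Rio (2015) [17], but for sums in time order, which is a different problem.

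For the untransformed kernel estimator, Liu and Wu (2010) [16] obtained extreme value limits under stationarity. For nonstationary regressors, pointwise limits are given in Karlsen and Tjøstheim (2001) [12], Wang and Phillips (2009) [21] and Duffy (2020) [8]. Uniform rates are given in Chan and Wang (2014) [6].

Here we compare the whole sequence $\xi_{[\cdot]}$ with an IID sequence, so the comparison is not tied to one statistic. Theorem 1 is a finite-sample inequality for non-expanding recursions without ties, whatever their persistence. Theorem 2 gives the rate $\log n$ for two classes of stable recursions. Theorem 3 is an exact identity for random walks with atomless steps.

Our method has combinatorial antecedents. When $\Psi$ appends a digit to the expansion of a number, sorting by the state is sorting by the past. The injection used for Theorem 1 is then the transform of Burrows and Wheeler (1994) [4], and the bijection in Section 3.2 corresponds to that of Gessel and Reutenauer (1993) [9]. For a random walk, sorting the steps by level is the sweep map, which Thomas and Williams (2018) [20] proved to be bijective. Assaf, Forman and Pitman (2015) [1] treated simple walks and related the sorted steps to Vervaat's rotation at the minimum. Theorem 3 is a probabilistic form of the theorem in [20]. For that theorem we claim only a short proof and the statistical application.

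## 2 Approach and Main Results

Write $\psi_i=\Psi(\cdot,\xi_i)$. We replace the time shift $t\mapsto t+1$ by a permutation $\pi$ and consider

$$z_{\pi(i)}=\psi_i(z_i)\quad\text{for all }i.\tag{5}$$

A solution consists of one closed loop of the recursion for each cycle of $\pi$.

The key observation is that, for contractions and in the absence of ties, the order of the $z_i$ determines $\pi$. There are as many orders as permutations, so a uniform $\pi$ gives a uniform order. The innovations sorted by $z$ are then *exactly* IID. A uniform permutation has only about $\log n$ cycles, so the loops differ little from one long trajectory. Without contraction, the Brouwer degree replaces this bijection by a signed identity, whose unwanted terms combine into determinants equal to $0$ or $\pm1$.

The following conditions are used.

- **(A)** There is an increasing homeomorphism $\lambda$ of $\mathbb R$ such that $|\lambda(\Psi(x,s))-\lambda(\Psi(y,s))|\le|\lambda(x)-\lambda(y)|$ for all $x,y,s$. Also, $X_1,\ldots,X_{n+1}$ are almost surely distinct.
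- **(B)** There are $p,\gamma\in(0,1]$ and $C_0<\infty$ such that, for all $t$ and $\delta>0$,
$$E|X_t|^p\le C_0,\qquad \sup_yP(|X_{t+1}-y|\le\delta\mid X_t)\le C_0\delta^\gamma .$$
- **(C1)** Condition (A) holds, and the Lipschitz constant $L(s)$ of $\Psi(\cdot,s)$ satisfies $EL(\xi_1)^p<1$.
- **(C2)** Each $\Psi(\cdot,s)$ is a right-continuous step function with $J(s)$ jumps, where $EJ(\xi_1)<\infty$ and $P(J(\xi_1)=0)>0$.

Let $\eta_t$ be a real function of $\xi_t$. The inequality in (A) holds in the following models.

- $X_{t+1}=b(X_t)+\eta_t$, where $b$ is 1-Lipschitz. This includes the AR(1) model with any coefficient in $[-1,1]$, and random walks with or without drift.
- $X_{t+1}=\phi X_t+(a_0+a_1X_t^2)^{1/2}\eta_t$, where $|\phi|\le1$ and $a_0,a_1>0$. Take $\lambda(x)=\operatorname{arsinh}(x/c)$ with $c^2=a_0/a_1$. Then $y(v)=\Psi(c\sinh v,\xi_t)/c$ satisfies $(y')^2-y^2=\phi^2-a_1\eta_t^2\le1$, as required.
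- The GARCH(1,1) variance $X_{t+1}=a_0+(a_1\eta_t^2+a_2)\max(X_t,a_0)$ with positive coefficients. Take $\lambda=\log$ on $[a_0,\infty)$.

Condition (C2) is much wider than it looks, because only the law of the observations matters.

**Proposition 1** *Suppose that the $e_t$ are IID, each independent of $X_1,\ldots,X_t$ and the earlier errors. Given these variables and $e_t$, let $X_{t+1}$ have a jointly measurable density $q(\cdot\mid X_t,e_t)$. Assume the following.*

- *The map $x\mapsto q(\cdot\mid x,e)\in L^1$ is right-continuous, with total variation $V(e)$, and $EV(e_1)<\infty$.*
- *For all $x$, $q(y\mid x,e)\ge q_0(y\mid e)\ge0$, where $E\int q_0(y\mid e_1)\,dy>0$.*

*Then $(X_t,e_t)$ has the law of a process (1) satisfying (C2).*

For example, let $X_{t+1}=b(X_t)+\eta_t$, where $(e_t,\eta_t)$ is nondegenerate bivariate normal and $E|X_1|<\infty$. Then (B) and Proposition 1 apply to every right-continuous $b$ of bounded variation, however steep or discontinuous.

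The main results are the next two theorems.

**Theorem 1** *Under (A), for every measurable set $A$,*

$$P(\xi_{[\cdot]}\in A)\le(n+1)\,\mu^n(A).\tag{6}$$

*The factor $n+1$ cannot be replaced by a number smaller than $n$.*

For two rearrangements of $\xi_1,\ldots,\xi_n$, let $d$ be the least number of time indices whose deletion makes the two orders agree. This is Ulam's metric.

**Theorem 2** *Suppose that (B) holds, together with (C1) or (C2). For each $n\ge2$, the process can be constructed jointly with a rearrangement $\xi^*$ of $\xi_1,\ldots,\xi_n$ that has law $\mu^n$ and satisfies*

$$E\,d(\xi_{[\cdot]},\xi^*)\le C\log^2n.\tag{7}$$

*If also $E\exp(c_0|e_1|)<\infty$ for some $c_0>0$, then*

$$E\max_{j\le n}\Big|\sum_{i\le j}\{e_{[i]}-g(\xi_i^*)\}\Big|\le C\log n,\tag{8}$$

*and a standard Brownian motion $B$ can be constructed so that*

$$E\sup_x\Big|\sum_{t\le n}e_t1\{X_t\le x\}-\sigma B(n\hat F(x))\Big|\le C\log n.\tag{9}$$

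*The constant $C$ does not depend on $n$.*

The order in (9) is optimal. On $[0,n]$, some increment of $B$ over $\lfloor\log n\rfloor$ steps has size $(\sqrt2+o_P(1))\log n$. A sum of that many errors equal to $\pm1$ is at most $\log n$.

For random walks the comparison is exact.

**Theorem 3** *Let $\Psi(x,s)=x+\eta(s)$, where $\eta(\xi_1)$ has no atoms. Put $r=\#\{t\le n:X_t<X_{n+1}\}$. Then*

$$\xi^*=(\xi_{[r+1]},\ldots,\xi_{[n]},\xi_{[1]},\ldots,\xi_{[r]})$$

*has law $\mu^n$. Moreover, $\tau=n-r$ is the unique minimizer of $\sum_{i\le j}\eta(\xi_i^*)$ over $0\le j\le n$.*

To state the consequences for (2), define

$$T_n(u)=\frac{\hat f(u)-\bar f(u)}{\sigma\{\sum_iw_i(u)^2\}^{1/2}},\qquad M_n=\sup_{h\le u\le1-h}|T_n(u)|,$$

$$a_n=\sqrt{2\log(1/h)},\qquad b_n=a_n+\frac1{a_n}\log\frac{\|k'\|_2}{2\pi\|k\|_2}.$$

Let $\Phi$ be the standard normal CDF.

**Corollary 1** *Assume (A). The law of $e_1$ is fixed, and the rest of the model may vary with $n$.*

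*(i) If $nh\to\infty$ and $h\log n\to0$, then*
$$\int_h^{1-h}\sup_y|P(T_n(u)\le y)-\Phi(y)|\,du\to0.$$

*(ii) Suppose that $E\exp(se_1)\le\exp(vs^2/2)$ for all $s$. With probability at least $1-\alpha$, simultaneously for all intervals $I\subset\mathbb R$,*
$$\Big|\sum_{t\le n}e_t1\{X_t\in I\}\Big|^2\le2v\,\#\{t\le n:X_t\in I\}\log\frac{(n+1)^3}{\alpha}.$$

**Corollary 2** *Let the model be fixed, let $e_1$ have an exponential moment, and let $h\to0$. Consider two cases: (a) the conditions of Theorem 2 hold; (b) the conditions of Theorem 3 hold and $E\eta(\xi_1)^2<\infty$.*

*(i) For every $u\in(0,1)$, $T_n(u)$ converges in distribution to $N(0,1)$, provided that $nh/\log^2n\to\infty$ in case (a) and $nh\to\infty$ in case (b).*

*(ii) If $nh/\log^3n\to\infty$, then in both cases*
$$P\{a_n(M_n-b_n)\le y\}\to\exp(-2e^{-y}).$$

Thus one simultaneous band for $\bar f$ has the correct asymptotic level in both the stable case and the random walk case.

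## 3 Proofs of the Main Results

Section 3.1 proves (6). Sections 3.2 and 3.3 construct the loops under (C1) and (C2), and Section 3.4 deduces Theorem 2. Section 3.5 treats random walks and the sharpness of (6). Sections 3.6 and 3.7 prove the remaining statements. The letters $c$ and $C$ denote positive constants that do not depend on $n$.

### 3.1 Proof of the domination inequality

**Lemma 1** *Let $\psi_i$ be finitely many 1-Lipschitz maps of $\mathbb R$. Let $(\pi,z)$ and $(\pi',z')$ solve (5), where $z$ and $z'$ each have distinct coordinates, arranged in the same order. If every cycle of $\pi$ contains an index $i$ with $\operatorname{Lip}(\psi_i)<1$, then $z=z'$ and $\pi=\pi'$.*

*Proof.* Suppose that $\Delta=\max_j|z_j-z_j'|>0$, and let $j$ attain the maximum. Assume $z_j'=z_j+\Delta$; the other sign is handled by reflection.

Let $j$ have rank $\ell$ among the $N$ indices. Exactly $\ell$ indices satisfy $\psi_i(z_i)\le z_j$, and exactly $N-\ell+1$ satisfy $\psi_i(z_i')\ge z_j'$. So some $i$ satisfies both, and

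$$\Delta\le\psi_i(z_i')-\psi_i(z_i)\le\operatorname{Lip}(\psi_i)\,|z_i'-z_i|\le\Delta .$$

Equality holds throughout. Hence $\psi_i(z_i)=z_j$, which means $i=\pi^{-1}(j)$. Moreover, $\operatorname{Lip}(\psi_i)=1$, and $i$ also attains the maximum. Repeating the argument shows that every map on the cycle of $j$ has Lipschitz constant 1, a contradiction.

Thus $z=z'$. Since the coordinates are distinct, (5) gives $\pi=\pi'$. ∎

To prove (6), replace $X_t$ by $\lambda(X_t)$, which leaves the ranks unchanged. Fix the values of $X_1,\xi_1,\ldots,\xi_n$, and add a constant map $\psi_0\equiv X_1$.

Apply $\psi_1,\ldots,\psi_n$ to $X_1$ in an arbitrary time order $i_1,\ldots,i_n$. Let $z_i$ be the state to which $\psi_i$ is applied, and let $z_0$ be the final state. Then (5) holds for the single cycle $\pi=(0,i_1,\ldots,i_n)$. By exchangeability and (A), almost surely none of the $n!$ time orders produces a tie.

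By Lemma 1, the list of $0,\ldots,n$ sorted by $z$ determines the time order. After the label 0 is deleted, each list therefore arises from at most $n+1$ time orders. Averaging over time orders and using exchangeability gives

$$P(\xi_{[\cdot]}\in A)\le\frac{n+1}{n!}\,E\sum_{\omega}1\{(\xi_{\omega(1)},\ldots,\xi_{\omega(n)})\in A\}=(n+1)\mu^n(A),$$

where $\omega$ runs over all orders of $1,\ldots,n$. ∎

### 3.2 Construction of the loops under (C1)

For a partition of $\{1,\ldots,n\}$ into consecutive blocks, let $a(t)$ be the number of indices preceding $t$ in its block.

**Lemma 2** *Assume (B), together with (C1) or (C2). The process can be constructed jointly with the following objects:*

- *a partition $\mathcal P$ into $K$ consecutive blocks, independent of $(X_1,\xi_1,\ldots,\xi_n)$, with $EK\le1+\log n$;*
- *distinct real numbers $X_1',\ldots,X_n'$;*
- *a rearrangement $\xi^*$ of the innovations with law $\mu^n$.*

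*If $\xi^\circ$ denotes the innovations sorted by $X'$, then, for some $\rho\in(0,1)$ not depending on $n$,*

$$E\,d(\xi^\circ,\xi^*)\le C,\tag{10}$$

$$P(|X_t-X_t'|>\rho^{a(t)}\mid\mathcal P)\le C\rho^{c\,a(t)}+n^{-2}.\tag{11}$$

Both cases begin in the same way. Take IID innovations, independent uniform variables $\zeta_i,\zeta_i'$ on $(0,1)$, and an independent uniform permutation $\pi$. We will construct $X'$ and $\xi^*$ from these.

Afterwards, relabel the indices so that each cycle of $\pi$ becomes a consecutive block, traversed in increasing order. The relabeling depends only on $\pi$. The relabeled innovations are therefore IID and independent of $\mathcal P$, and we use them to drive (1). Relabeling does not change the sequences $\xi^\circ$ and $\xi^*$. The expected number of cycles is $\sum_{j\le n}1/j\le1+\log n$.

*Proof under (C1).* For small $\delta>0$, put

$$\psi_i(x)=(1-\delta)\lambda(\Psi(\lambda^{-1}(x),\xi_i))+\delta\zeta_i .$$

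These maps are strict contractions, so (5) has a unique solution for each permutation. Solving (5) for $\zeta$ expresses $\zeta$ as a Lipschitz function of $z$. The values of $\zeta$ that give a tie thus lie in Lipschitz images of finitely many hyperplanes, which are null sets.

By Lemma 1, the map from $\pi$ to the order of $z$ is almost surely injective, hence bijective. Set $X_i'=\lambda^{-1}(z_i)$. Given the innovations, the order of $X'$ is uniform. So $\xi^\circ$ has law $\mu^n$, and (10) holds with $\xi^*=\xi^\circ$.

For (11), relabel and condition on $\mathcal P$. Choose $\rho\in(0,1)$ with $\rho^{2p}\ge EL(\xi_1)^p$. For a block $\{s,\ldots,s+m-1\}$, let $G_j$ be the composition of its first $j$ maps $\Psi(\cdot,\xi_t)$. Put

$$\Lambda=\max_{0\le j\le m}\rho^{-2j}\prod_{t=s}^{s+j-1}L(\xi_t),\qquad U=4\Lambda(1+|X_{s+m}-X_s|).$$

The maximal inequality for nonnegative supermartingales gives $P(\Lambda>y)\le y^{-p}$. Together with (B), this gives $P(U>y)\le Cy^{-p/2}$.

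Let $t=s+j$ lie in the block, and suppose that $U\rho^j\le1$. Then $\operatorname{Lip}(G_m)\le1/4$. So $G_m$ has a unique fixed point $x^*$, and $|x^*-X_s|\le2|X_{s+m}-X_s|$. Hence

$$|G_j(x^*)-X_t|\le2\Lambda\rho^{2j}|X_{s+m}-X_s|\le\rho^j/2 .$$

The function $G_m(x)-x$ changes sign at $x^*$. On the original scale, the perturbed composition converges pointwise to $G_m$ as $\delta\to0$, so its unique fixed point tends to $x^*$. Consequently $X_t'\to G_j(x^*)$.

The upper limit of the probability in (11), as $\delta\to0$, is therefore at most $P(U>\rho^{-j})\le C\rho^{pj/2}$. There are finitely many $t$ and $\mathcal P$, so (11) holds for a sufficiently small $\delta$. ∎

### 3.3 Construction of the loops under (C2)

*Definition of $X'$.* Put $\psi_i(x)=\Psi(x+\delta\zeta_i,\xi_i)+\delta\zeta_i'$. Almost surely, different maps share no jump point and no value, and no value of any map is a jump point of any map.

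Call a cycle *anchored* if it contains a constant map. On an anchored cycle, (5) has a unique solution, which we take as $X'$. On the other cycles set $X_i'=\zeta_i$. The $X_i'$ are almost surely distinct.

Let $\beta=P(J(\xi_1)>0)<1$. After relabeling, the probability that no constant map precedes $t$ in its block is $\beta^{a(t)}$. If one does precede $t$, then $X_t'\to X_t$ almost surely as $\delta\to0$. Indeed, for $s\ge2$ the variable $X_s$ is atomless and independent of $\xi_s$, so it is almost surely a continuity point of $\Psi(\cdot,\xi_s)$. This proves (11) for small $\delta$, with $\rho=1/2$.

For (10), return to the original labels and fix the maps $\psi_i$. Let $\omega_\pi$ be the order of $X'$ produced by $\pi$. We show that the law of $\omega_\pi$ is close to uniform in the metric $d$.

*Filling in the jumps.* Replace each jump by a linear piece on a small interval around it, called a *ramp*. Choose the closed ramps of all the maps to be pairwise disjoint, to contain no value of any of the step functions, and to have slopes of absolute value greater than 1. We now consider all solutions $(\pi,z)$ of (5) for these continuous, bounded maps.

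Suppose that some $z_i$ is outside the open ramps of $\psi_i$. Then $z_{\pi(i)}$ is a value of a step function, so it lies outside every closed ramp. The same then holds all around the cycle, which we call *flat*. Anchored cycles are flat, and on them $z=X'$.

On any other cycle, each $z_i$ lies in an open ramp of $\psi_i$, say the one at the jump point $\theta_i$. Define

$$D_{ij}=1\{\theta_j<\psi_i(\theta_i+)\}-1\{\theta_j<\psi_i(\theta_i-)\},\tag{12}$$

where the one-sided limits refer to the step functions. For a given choice of ramps, a solution on the cycle exists exactly when $D_{i,\pi(i)}\ne0$ for every $i$ in the cycle. It is then unique, because the inverse linear pieces are contractions taking each closed ramp into the preceding open ramp.

There are thus finitely many solutions. Each has distinct coordinates, and the maps are affine near it. Define its *index* by

$$\iota(\pi,z)=\prod_{\text{cycles }\mathcal C}\operatorname{sgn}\Big(1-\prod_{i\in\mathcal C}\psi_i'(z_i)\Big).$$

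A flat cycle contributes $1$. A ramp cycle contributes $-\prod_{i\in\mathcal C}D_{i,\pi(i)}$.

*Two degree identities.* We use a standard consequence of the Brouwer degree. Let $\Theta:\mathbb R^n\to\mathbb R^n$ be bounded and continuous. If it is affine near each fixed point, with $I-\Theta'$ invertible there, then the signs of $\det(I-\Theta')$ at the fixed points sum to 1.

First apply this to $\Theta_\pi$, defined by $\Theta_\pi(z)_{\pi(i)}=\psi_i(z_i)$. The sign of its determinant is $\iota(\pi,z)$.

Next apply it to the map that rearranges the numbers $\psi_i(z_i)$ into a prescribed order $\omega$. This map is continuous. Its fixed points are precisely the solutions whose order $\omega(z)$ equals $\omega$, and near each of them it coincides with the corresponding $\Theta_\pi$. We obtain

$$\sum_z\iota(\pi,z)=1\ \text{ for every }\pi,\qquad\sum_{(\pi,z):\,\omega(z)=\omega}\iota(\pi,z)=1\ \text{ for every }\omega .$$

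Let $\varphi$ be a function on orders that is 1-Lipschitz for $d$. The two identities give

$$\sum_\omega\varphi(\omega)-\sum_\pi\varphi(\omega_\pi)=\sum_{(\pi,z)}\iota(\pi,z)\{\varphi(\omega(z))-\varphi(\omega_\pi)\}.\tag{13}$$

*Cancellation.* For a solution, let $R$ be the set of indices in ramp cycles, and let $Q$ be the set of indices in flat cycles that are not anchored. Group the terms on the right of (13) according to:

- the sets $R$ and $Q$;
- the restriction of $(\pi,z)$ to the complement of $R$;
- the ramp chosen for each $i\in R$.

Within a group, only the permutation of $R$ is free. It affects neither $\omega(z)$ nor $\omega_\pi$, so the difference in braces is constant. This difference is at most $|R|+|Q|$ in absolute value, since the two orders agree on the anchored cycles. The indices in the group add up to

$$\sum_{\pi\text{ on }R}(-1)^{\#\text{cycles}}\prod_{i\in R}D_{i,\pi(i)}=(-1)^{|R|}\det(D_{ij})_{i,j\in R}.$$

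Order the columns by $\theta_j$. By (12), each row is, up to sign, the indicator of consecutive columns. Subtracting from each column its original predecessor leaves at most one $+1$ and one $-1$ in each row. Such a matrix has determinant $0$ or $\pm1$. Each group therefore contributes at most $|R|+|Q|$ in absolute value.

*Counting the groups.* If $\beta=0$, then $R$ and $Q$ are empty and (13) vanishes. Otherwise put $\kappa=E[J(\xi_1)+1\mid J(\xi_1)>0]$. Fix disjoint sets $R$ and $Q$ of sizes $j$ and $l$.

- On the remaining indices there are at most $(n-j-l)!$ choices, since anchored cycles have unique solutions.
- On $R$ the expected number of choices of ramps is $(EJ(\xi_1))^j$.
- On $Q$ all maps are nonconstant. A solution on a flat cycle is determined by the value taken by its first map $\psi_i$, for which there are at most $J(\xi_i)+1$ choices. The expected number of choices on $Q$ is thus at most
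$$\beta^l\sum_{\pi\text{ on }Q}\kappa^{\#\text{cycles}}=\beta^l\kappa(\kappa+1)\cdots(\kappa+l-1).$$

The maps on $R$ and $Q$ are independent. Divide (13) by $n!$, take the supremum over $\varphi$, and then take expectations. The result is at most

$$\sum_{j,l\ge0}(j+l)\,\frac{(EJ(\xi_1))^j}{j!}\,\beta^l\,\frac{\kappa(\kappa+1)\cdots(\kappa+l-1)}{l!}<\infty .$$

Given the maps, Kantorovich–Rubinstein duality on the finite set of orders couples $\omega_\pi$ with a uniform order $\omega^*$, at an expected distance equal to that supremum. The coupling can be chosen measurably, because only finitely many laws of $\omega_\pi$ are possible. Since $\omega^*$ is independent of the innovations, arranging them in that order gives a sequence $\xi^*$ with law $\mu^n$. This proves (10) and completes the proof of Lemma 2. ∎

### 3.4 Proof of Theorem 2

Use the construction of Lemma 2. Call $t$ *bad* if $|X_t-X_t'|>\rho^{a(t)}$. For each fixed $c>0$ we have $\sum_t\rho^{ca(t)}\le CK$. By (11), the expected number of bad indices is at most $C\log n$.

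*Proof of (7).* Delete the bad indices and those with $\rho^{a(t)}>n^{-3/\gamma}$. The expected number deleted is at most $C\log^2n$. By (B) and the Markov property,

$$P\Big(\min_{s<t\le n}|X_s-X_t|\le2n^{-3/\gamma}\Big)\le C/n .$$

Outside this event, $X$ and $X'$ order the remaining indices in the same way. Since $d\le n$, we get $E\,d(\xi_{[\cdot]},\xi^\circ)\le C\log^2n$. Now (7) follows from (10).

*Proof of (8).* Put $v_t=1+|e_t|$ and

$$H=\sup_x\sum_tv_t\,\big|1\{X_t\le x\}-1\{X_t'\le x\}\big|.$$

We first show that $EH\le C\log n$. By the Cauchy–Schwarz inequality and (11), the bad indices contribute at most $C\,EK$. Any other index can contribute only when $|X_t-x|\le\rho^{a(t)}$. Let

$$W(x)=\sum_tW_t(x),\qquad W_t(x)=v_t1\{|X_t-x|\le\rho^{a(t)}+n^{-1/\gamma}\}.$$

Let $\mathcal F_t$ be generated by $\mathcal P,X_1,\xi_1,\ldots,\xi_t$, and let $\mathcal F_{-1}$ be generated by $\mathcal P$. The variable $W_t(x)$ is $\mathcal F_t$-measurable, and $v_t$ is independent of $\mathcal F_{t-1}$. For small $c$, (B) gives

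$$E[\exp(2cW_t(x))\mid\mathcal F_{t-2}]\le1+C(\rho^{\gamma a(t)}+n^{-1}).$$

For $t=1$ this holds because $a(1)=0$. Iterate separately over odd and even $t$, and combine the results by the Cauchy–Schwarz inequality. This yields $E[\exp(cW(x))\mid\mathcal P]\le\exp(CK)$.

Let $\mathcal G$ be a grid of mesh $n^{-1/\gamma}$ on $[-n^{3/p}-3,\,n^{3/p}+3]$. Jensen's inequality, applied conditionally on $\mathcal P$, gives

$$E\max_{x\in\mathcal G}W(x)\le c^{-1}(\log|\mathcal G|+C\,EK)\le C\log n .$$

This maximum bounds the contribution of the indices that are not bad, unless $\max_t|X_t|>n^{3/p}$. That event has probability at most $Cn^{-2}$. Since $H\le\sum_tv_t$, the event contributes $O(1)$ to $EH$ by the Cauchy–Schwarz inequality. Hence $EH\le C\log n$.

Write $S_j$, $S_j^\circ$ and $S_j^*$ for the partial sums of $g$ along $\xi_{[\cdot]}$, $\xi^\circ$ and $\xi^*$. Given $j$, let $j'=\#\{t:X_t'\le X_{(j)}\}$. The definition of $H$ gives

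$$|j-j'|\le H,\qquad|S_j-S_{j'}^\circ|\le H.\tag{14}$$

The first $j'$ entries of $\xi^\circ$ and $\xi^*$ have at least $j'-d(\xi^\circ,\xi^*)$ indices in common. Thus

$$|S_{j'}^\circ-S_{j'}^*|\le2\,d(\xi^\circ,\xi^*)\max_tv_t.\tag{15}$$

For large $C_1$, the exponential moment gives $nE(\max_tv_t-C_1\log n)_+\le C$. By (10), the right side of (15) therefore has expectation at most $C\log n$.

Finally, choose $\nu>0$ with $E\exp\{c_0(|e_1|-\nu)\}\le1$. Let $H^*$ be the maximum of $\sum_{i\in I}(|g(\xi_i^*)|-\nu)$ over integer intervals $I$, including the empty one. Then $EH^*\le c_0^{-1}\log(n^2+1)$, and

$$|S_{j'}^*-S_j^*|\le\nu H+H^*.\tag{16}$$

Combining (14)–(16) proves (8).

*Proof of (9).* The theorem of [14] states that the partial sums of IID centered variables with an exponential moment can be coupled with a Brownian motion so that

$$P\Big(\max_{j\le n}|S_j^*-\sigma B(j)|>C\log n+y\Big)\le Ce^{-cy},\qquad y>0 .$$

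Gluing this coupling to ours along $S^*$ gives (9). ∎

### 3.5 Proof of Theorem 3 and sharpness of Theorem 1

Use the notation of Section 3.1. Put $\eta_i=\eta(\xi_i)$, and give the label 0 the step $\eta_0=-\sum_{i\ge1}\eta_i$. For any time order, $z_{\pi(i)}=z_i+\eta_i$ for $0\le i\le n$. There are almost surely no ties.

Let $I$ consist of the $j$ labels with the smallest states, where $1\le j\le n$. Since $\pi$ is a single cycle, $\pi(I)\ne I$. Hence

$$\sum_{i\in I}\eta_i=\sum_{i\in\pi(I)}z_i-\sum_{i\in I}z_i>0.\tag{17}$$

So the sorted list of $n+1$ steps has total zero and positive proper partial sums. At most one cyclic rotation of a list has this property.

The list read cyclically from the entry after 0 therefore determines the sorted list. By Lemma 1, it also determines the time order. The map from time orders to these rotated lists is thus a bijection on the $n!$ orders of $1,\ldots,n$. Averaging as in Section 3.1 shows that $\xi^*$ has law $\mu^n$. By (17), its partial sums have their unique minimum where the reading returns to the start of the sorted list, which is at $n-r$. This proves Theorem 3.

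At most $n!$ lists of $0,\ldots,n$ satisfy (17), so each of them arises from exactly one time order. Let $A$ be the set of sequences whose partial sums of steps satisfy $s_j>\max(0,s_n)$ for $1\le j<n$, with $s_n\ne0$. For such a sequence, inserting the label 0 gives (17) at each of the $n-1$ interior positions and at exactly one end. Hence

$$P(\xi_{[\cdot]}\in A)=n\mu^n(A).$$

For normal steps, $\mu^n(A)>0$. This completes the proof of Theorem 1. ∎

### 3.6 Proof of Proposition 1

We use simultaneous rejection sampling, as in Kleinberg and Tardos (2002) [13]. Let $\xi$ consist of $e$ and an independent unit-rate Poisson process of points $(y,v,s)\in\mathbb R\times(0,\infty)^2$. For rational $x$, take the point with the smallest $s$ among those with $v<q(y\mid x,e)$, and let $\psi(x)$ be its first coordinate. Given $e$, the variable $\psi(x)$ has density $q(\cdot\mid x,e)$.

Considering the first point under either of two graphs gives

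$$P(\psi(x)\ne\psi(x')\mid e)\le\|q(\cdot\mid x,e)-q(\cdot\mid x',e)\|_1 .$$

By monotone convergence, the number of changes of $\psi$ along the rationals has mean at most $EV(e_1)$. Let $\Psi(x,\xi)$ be the limit of $\psi$ from the right, and set it to zero on the exceptional null set. This is a right-continuous step function with $EJ(\xi_1)<\infty$. By right-continuity in $L^1$, it has the required conditional density at every $x$.

Finally, $\int\sup_{x\in\mathbb Q}q(y\mid x,e)\,dy\le1+V(e)$. The first point under this supremum lies under $q_0$ with conditional probability at least $\int q_0(y\mid e)\,dy/(1+V(e))$. In that case $\psi$ is constant, so $P(J(\xi_1)=0)>0$. ∎

### 3.7 Proofs of the corollaries

Let $T_n^*$ and $M_n^*$ be the statistics formed from IID errors in place of the $e_{[i]}$. If $nh\to\infty$, Lindeberg's theorem shows that $T_n^*(u)$ is asymptotically standard normal, uniformly in $u\in[h,1-h]$.

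*Proof of Corollary 1.* By (6), the relative entropy of the law of $\xi_{[\cdot]}$ with respect to $\mu^n$ is at most $\log(n+1)$. Relative entropy with respect to a product measure is superadditive over disjoint sets of coordinates.

Let $\Delta_j$ be the total variation distance between the law of $(\xi_{[j]},\ldots,\xi_{[j+\ell-1]})$ and $\mu^\ell$. These windows split into $\ell$ families of disjoint windows, so Pinsker's inequality gives

$$\sum_{j=1}^{n-\ell+1}\Delta_j^2\le\frac\ell2\log(n+1).$$

Take $\ell=\lceil2nh\rceil$. For $u\in[h,1-2h]$ and $nh\ge1$, the statistic $T_n(u)$ depends only on the window starting at $\lfloor n(u-h)\rfloor+1$. The total variation distance between the laws of $T_n(u)$ and $T_n^*(u)$, integrated over $[h,1-h]$, is therefore at most

$$h+\{\ell\log(n+1)/(2n)\}^{1/2}\to0 .$$

This proves (i). For (ii), apply the sub-Gaussian tail bound under $\mu^n$ to the $n(n+1)/2$ intervals of ranks, and then use (6). ∎

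*Proof of Corollary 2.* Bickel and Rosenblatt (1973) [3] show that

$$\sup_{0\le v\le1/h}\Big|\int k(v-s)\,dB(s)\Big|\Big/\|k\|_2,$$

with $B$ a two-sided Brownian motion, has the limit law $\exp(-2e^{-y})$ after normalization by $a_n$ and $b_n$. Shortening the interval by 2 does not change the limit. By [14] and summation by parts, $M_n^*$ has the same limit when $nh/\log^3n\to\infty$.

In case (a), (8) and summation by parts give

$$\sup_{h\le u\le1-h}|T_n(u)-T_n^*(u)|=O_P(\log n/\sqrt{nh}).$$

Both assertions follow.

In case (b), extend the sequence $\xi^*$ of Theorem 3 periodically, so that $\xi_{[i]}=\xi^*_{\tau+i}$. Let $Z(v)$ be the standardized kernel average of the periodic errors, centered at $v\in\mathbb R/n\mathbb Z$. For $u\in[h,1-h]$ we have $T_n(u)=Z(\tau+nu)$ and $T_n^*(u)=Z(nu)$. Put $s_j=\sum_{i\le j}\eta(\xi_i^*)$.

*Part (i).* Let $I_j=\{j+i:|i-nu|<nh\}$, taken modulo $n$. Take one fresh IID block $\xi'$ of this length. Let $\tau_j$ be the minimizer of the walk after $\xi'$ is substituted on $I_j$. Exchanging the old and new blocks gives

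$$P(\tau=j,\ \xi^*_{I_j}\in A)=P(\tau_j=j,\ \xi'\in A)\ge P(\tau=\tau_j=j,\ \xi'\in A).$$

Summing over $j$ shows that $\xi^*_{I_\tau}$ is within total variation distance $P(\tau_\tau\ne\tau)$ of an IID block.

Fix $0<\delta<\min(u,1-u)$. By Donsker's theorem, the substitution changes the walk uniformly by $o_P(\sqrt n)$. For large $n$ it leaves the steps within $\delta n$ of $\tau$ unchanged. Also, $n^{-1/2}\min_{|j-\tau|>\delta n}(s_j-s_\tau)$ is bounded away from zero in probability. For centered steps this follows from the uniqueness of the Brownian minimum, and otherwise from the law of large numbers. Hence $P(\tau_\tau\ne\tau)\to0$, which proves (i).

*Part (ii).* Put $y_n=b_n+y/a_n$ and $m=\lceil nh\rceil$. For $0\le j<n/m$, let $E_j$ be the event that $|Z|$ exceeds $y_n$ somewhere on $[jm,(j+1)m]$. It depends only on the innovations indexed by $N_j=[(j-1)m,(j+2)m]$, modulo $n$.

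The events $E_j$ have a common probability $p_n$. At least $c/h$ of them are independent and concern positions in $[nh,n-nh]$. Thus $(1-p_n)^{c/h}\ge P(M_n^*\le y_n)$, which forces $p_n=O(h)$.

The events $\{M_n>y_n\}$ and $\{M_n^*>y_n\}$ can differ only if some $E_j$ occurs with $0\in N_j$ or $\tau\in N_j$. The boundedly many $j$ with $0\in N_j$ contribute $O(h)$. If the steps have nonzero mean, then $\min(\tau,n-\tau)=O_P(1)$, so the same argument handles $\tau$.

Suppose that the steps are centered, and fix $\delta>0$. With probability tending to one, the walk oscillates by at most $\delta\sqrt n$ over every stretch of $3m+2$ steps. On this event, $\tau\in N_j$ and $0\notin N_j$ force both parts of the walk outside $N_j$, followed away from $N_j$, to fall by no more than $\delta\sqrt n$. One of these parts has at least $n/3$ steps. By Donsker's theorem, the required behavior has probability at most $C\delta+o(1)$, and it is independent of $E_j$.

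Summing over $j$ gives a total of at most $C\delta+o(1)$. Letting $\delta\to0$ proves (ii). ∎

## 4 Conclusion

Under the conditions of Theorem 2, the empirical CDF transform turns the noise of a time series regression into that of an equispaced regression with IID errors, up to a partial-sum error of the optimal order $\log n$. For random walks with atomless steps, the reduction is exact up to a rotation. For every non-expanding recursion without ties, probabilities exceed their IID values by a factor of at most $n+1$. Example (4) shows that some restriction on the dynamics is necessary.

The limit theorems are centered at the local average $\bar f$, so smoothing bias must be handled separately. For nearly integrated regressors, we prove normality only on average over $u$, together with a conservative simultaneous bound. The exact extreme value limit in that range remains open. So does the rate $\log n$ for higher-order dynamics and for pure autoregressions whose regression function expands distances.

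## References

[1] S. Assaf, N. Forman, and J. Pitman. The quantile transform of simple walks and Brownian motion. *Electronic Journal of Probability*, 20, 2015.

[2] P. K. Bhattacharya. Convergence of sample paths of normalized sums of induced order statistics. *Annals of Statistics*, 2:1034–1039, 1974.

[3] P. J. Bickel and M. Rosenblatt. On some global measures of the deviations of density function estimates. *Annals of Statistics*, 1:1071–1095, 1973.

[4] M. Burrows and D. J. Wheeler. A block-sorting lossless data compression algorithm. Research Report 124, Digital Systems Research Center, 1994.

[5] M. D. Cattaneo, R. P. Masini, and W. G. Underwood. Yurinskii's coupling for martingales. *Annals of Statistics*, 53, 2025.

[6] N. Chan and Q. Wang. Uniform convergence for nonparametric estimators with nonstationary data. *Econometric Theory*, 30:1110–1133, 2014.

[7] Y.-H. Cheng and T.-M. Huang. A conditional independence test for dependent data based on maximal conditional correlation. *Journal of Multivariate Analysis*, 107:210–226, 2012.

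[8] J. A. Duffy. Asymptotic theory for kernel estimators under moderate deviations from a unit root, with an application to the asymptotic size of nonparametric tests. *Econometric Theory*, 36:559–582, 2020.

[9] I. M. Gessel and C. Reutenauer. Counting permutations with given cycle structure and descent set. *Journal of Combinatorial Theory, Series A*, 64:189–215, 1993.

[10] T.-M. Huang. Testing conditional independence using maximal nonlinear conditional correlation. *Annals of Statistics*, 38:2047–2091, 2010.

[11] T.-M. Huang. 轉換資料的核迴歸估計量的漸進分布 [Asymptotic distributions of kernel regression estimators for transformed data]. Report NSC 100-2118-M-004-006, National Chengchi University, 2012.

[12] H. A. Karlsen and D. Tjøstheim. Nonparametric estimation in null recurrent time series. *Annals of Statistics*, 29:372–416, 2001.

[13] J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. *Journal of the ACM*, 49:616–639, 2002.

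[14] J. Komlós, P. Major, and G. Tusnády. An approximation of partial sums of independent RV's, and the sample DF. II. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, 34:33–58, 1976.

[15] H. L. Koul and W. Stute. Nonparametric model checks for time series. *Annals of Statistics*, 27:204–236, 1999.

[16] W. Liu and W. B. Wu. Simultaneous nonparametric inference of time series. *Annals of Statistics*, 38:2388–2421, 2010.

[17] F. Merlevède and E. Rio. Strong approximation for additive functionals of geometrically ergodic Markov chains. *Electronic Journal of Probability*, 20, 2015.

[18] M. H. Neumann and J.-P. Kreiss. Regression-type inference in nonparametric autoregression. *Annals of Statistics*, 26:1570–1613, 1998.

[19] W. Stute. Asymptotic normality of nearest neighbor regression function estimates. *Annals of Statistics*, 12:917–926, 1984.

[20] H. Thomas and N. Williams. Sweeping up zeta. *Selecta Mathematica*, 24:2003–2034, 2018.

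[21] Q. Wang and P. C. B. Phillips. Asymptotic theory for local time density estimation and nonparametric cointegrating regression. *Econometric Theory*, 25:710–738, 2009.

[22] S.-S. Yang. Linear functions of concomitants of order statistics with application to nonparametric estimation of a regression function. *Journal of the American Statistical Association*, 76:658–662, 1981.
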